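# Online Non-Preemptive Scheduling with Restarts in Place of Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant competitive ratios for non-preemptive weighted flow-time on unrelated machines are known when the algorithm may discard some jobs. We study what is possible when every job must be completed, while a running job may be interrupted and later restarted from scratch. Processing times lie in a known range $[1,P]$, and the benchmark is the optimal non-preemptive schedule. For any fixed number $m$ of unrelated machines, we give a randomized algorithm whose ratio against an oblivious adversary is polylogarithmic in $P$. It replaces each machine by $O(\log\log P)$ copies whose *total* speed is a constant depending only on $m$. We also determine the whole trade-off. For fixed $m$, a sufficiently large constant total speed and a sufficiently large number $k$ of copies, the best ratio is $(\log P)^{\Theta(1)}P^{2^{-\Theta(k)}}$. At constant total speed, the ratio is polynomial in $P$ without restarts, and a deterministic algorithm needs $\Omega(\log P/\log\log P)$ copies to reach a polylogarithmic ratio. Finally, if $m$ is unbounded, then no constant speed, number of copies, randomization or restarts can avoid a polynomial ratio.

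**Keywords and phrases** Online algorithms, Non-preemptive scheduling, Resource augmentation, Restarts, Flow-time

## 1 Introduction

Worst-case analysis is particularly severe for non-preemptive scheduling. As soon as a long job is started, many urgent jobs may arrive and wait behind it. Consequently, the competitive ratio for total flow-time is polynomial even on one machine [7, 12]. Resource augmentation responds by giving the algorithm faster machines [11], more machines [15], or the right to reject a small fraction of the jobs [6].

Lucarelli, Thang, Srivastav and Trystram [14] placed these three resources in a common framework. They proved that on a single machine no constant speed saves a deterministic algorithm, by an argument that applies even if jobs can be restarted. They then obtained a constant ratio on unrelated machines by combining speed with rejection, and asked whether speed could be removed. This was answered positively in [10, 13].

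In all these algorithms, some jobs are never completed. In this paper, we ask whether the other resource, rejection, can be removed. The known algorithms that complete every job concern identical machines. They either multiply the processing capacity by a factor that is roughly logarithmic in the ratio $P$ of processing times, or have a much larger than polylogarithmic competitive ratio [8, 15]. We show that, for a fixed number of machines, a constant factor of additional capacity is enough for a polylogarithmic ratio.

### 1.1 Model and Approach

We measure speed augmentation and machine augmentation together.

▶ **Definition 1.** In a *$(k,s)$-augmentation*, the algorithm replaces each machine of the adversary by at most $k$ *copies*, whose speeds are fixed in advance and sum to at most $s$.

Thus $s$ bounds the processing capacity, and $k$ bounds the number of jobs among which it can be shared at any time. Our algorithm rests on three ideas.

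First, slow copies called *helpers* guarantee that each size class is served with some small frequency. One helper cannot do this alone, since a long job blocks all shorter ones. We use independent random calendars whose densities decrease doubly exponentially, so that $O(\log\log P)$ helpers suffice.

Second, fast copies provide the throughput. After each interruption, a fast copy tries only jobs whose running time is at most the time elapsed since then. In this way it makes good use of a quiet interval of unknown length.

Third, quiet intervals are created recursively. While the adversary executes a long job, it has one machine fewer for the jobs that arrive meanwhile. We leave these jobs to a system designed against $m-1$ machines, and we interrupt a long job only when that system has become too expensive.

### 1.2 Our Contributions

Our main result (Theorem 8) is a randomized algorithm with restarts for total weighted flow-time on $m$ unrelated machines. It knows $P$ and completes all jobs. With $O(m^2\log\log P)$ copies of each machine, of total speed $257m$, its ratio against the non-preemptive optimum is $O_m((\log P\log\log P)^{2m})$. Here $O_m$ hides factors depending only on $m$. To the best of our knowledge, no subpolynomial ratio with constant capacity and without rejection was known, even for one machine.

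We complement this with lower bounds. In the table, $s$ is a constant and hidden constants may depend on $s$. In the first three rows, $m$ is fixed and they may also depend on $m$.

| Algorithms | Competitive ratio | Where |
|---|---|---|
| Randomized, no restarts, any $k$ | at least $P^{\Omega(1)}$ | Lemma 2 |
| Deterministic, restarts | at least $\Omega(P^{\Omega(1/k)}/k)$ | Theorem 11 |
| Randomized, restarts, $s\ge 257m$, $k$ large enough | $(\log P)^{\Theta(1)}P^{2^{-\Theta(k)}}$ | Corollary 10 |
| Randomized, restarts, any $k$, $m$ unbounded | at least $P^{\Omega(1)}$ | Theorem 12 |

Hence, for fixed $m$ and large constant $s$, $\Theta(\log\log P)$ copies are necessary and sufficient for a polylogarithmic ratio, and a constant ratio is impossible. The last row shows that on arbitrarily many unrelated machines, which is the setting of [10, 13, 14], the other resources together cannot replace rejection.

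### 1.3 Related Work

Phillips et al. [15] obtained a constant ratio on identical machines using $O(\log P)$ times more machines. For unit weights and one adversary machine, Epstein and van Stee [8] obtained the ratio $O(P^{1/k})$ with $k$ machines. They showed that this is optimal for deterministic algorithms without restarts when $k$ is constant. Our exponent decreases exponentially in $k$. Offline, constant speed suffices for a constant approximation on one machine [2].

Restarts were introduced by Shmoys, Wein and Williamson [16]. Without augmentation they leave flow-time hard: for $n$ unweighted jobs on $m$ identical machines, Geng et al. [9] proved a randomized lower bound of $\Omega(\sqrt{n/m})$, extending [7], and matched it when $n$ is known.

We borrow several ideas. Dispatching by marginal increase comes from the preemptive algorithms of [1, 5], and serving the heaviest queue comes from [18]. Charging an interruption to the jobs that arrive during a run is the rejection rule of [14], whose lower bound also inspired the gadgets of Section 4. The doubly exponential sequence of calendars is reminiscent of multilevel hashing [3]. The construction of Section 5 is in the spirit of the interval scheduling lower bound of Canetti and Irani [4].

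## 2 Problem Definition and Notation

There are $m$ unrelated machines and finitely many jobs. Job $j$ is revealed at its release time $r_j>0$, with a weight $w_j>0$ and processing times $p_{ij}\in[1,P]\cup\{\infty\}$, not all infinite. The value $P\ge4$ is known. A copy of machine $i$ with speed $\sigma$ completes $j$ by executing it without interruption for $p_{ij}/\sigma$ time. An interrupted job loses all its progress and may be restarted on any copy of any machine. No job runs on two copies simultaneously.

The objective is $\sum_j w_jF_j$, where the flow-time $F_j$ is the time from release to completion. The adversary is oblivious. It schedules all jobs non-preemptively on the $m$ original unit-speed machines, at optimal cost $\mathrm{OPT}$. An algorithm is $\rho$-competitive, for $\rho\ge1$, if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every instance.

Logarithms are binary. In lower bounds, $s$ is a positive integer, and we rescale time freely, so that $P$ bounds the ratio of processing times. A lower bound for one machine extends to every $m$ by making the other processing times infinite.

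## 3 Scheduling on a Fixed Number of Unrelated Machines

We first show that restarts cannot be avoided.

▶ **Lemma 2.** *Even for $m=1$, every randomized algorithm without restarts and with total speed $s$ has ratio $\Omega(P^{1/(32s+1)}/s)$, for any number of copies.*

**Proof.** Suppose the ratio is $\rho$, and let $R=128\lceil\rho\rceil$ and $D=32s+1$. A *stream* occupies the interval $[0,2R+1]$. Draw $\tau$ uniformly from the $8sR$ multiples of $1/(4s)$ in $[0,2R)$. Release a unit job of weight $1/(4R)$ at each integer time in $[0,\tau]$. Call $[\tau,\tau+1/(4s)]$ the *cell* of the stream. The adversary delays the last job until the cell ends. It thus leaves the cell idle and pays at most $1$.

Nest $D$ independent streams, each rescaled to fill the cell of the previous one. Weights are scaled inversely to time, so $\mathrm{OPT}\le D$. Let $X_d$ be the total speed of the copies that execute a job of stream $d$ throughout its cell. The cells are nested, so $\sum_dX_d\le s$.

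Condition on the random bits of the algorithm and on the streams before $d$. Before time $\tau$, the algorithm behaves as if stream $d$ were never stopped. Call this behavior *slow* if it completes fewer than $R/4$ jobs of the stream by time $R$.

If it is slow and $\tau\ge R$, then $R/4$ jobs wait at least $R/2$ each. The expected cost of the stream is then at least $R/64$.

Otherwise there are $R/4$ complete runs in $[0,R]$. A run at speed $\sigma\le s$ contains at least $4s/\sigma-2\ge 2s/\sigma$ possible cells that begin strictly after it starts, and it cannot be interrupted. Hence $\mathbb E X_d\ge (R/4)\cdot 2s/(8sR)=1/16$.

The probabilities of being slow sum to at most $64\rho D/R\le D/2$. Thus $\sum_d\mathbb EX_d\ge D/32>s$, a contradiction. So these instances must have size ratio greater than $P$, which gives $P<(4s(2R+1))^D$. ◀

### 3.1 Random Calendars

Fix an integer $\ell\ge1$ and a helper speed $\sigma\in(0,1]$. Let $\pi_{ij}=2^c$ be $p_{ij}$ rounded up to a power of two, and call $c$ the *class* of $j$ on $i$. The classes are $0,\dots,L-1$, where $L=\lceil\log P\rceil+1$. Define

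$$\gamma=1+\tfrac1{2m+1},\qquad \kappa=\big(1-2^{-1/(2m+1)}\big)^{-1},\qquad \beta=\max\{1,\gamma^{1-\ell}\log P\},$$

$$\alpha_g=\beta\gamma^{g-1},\qquad S_g=\frac{2L}{\sigma}\,2^{\alpha_g}\qquad(g=1,\dots,\ell).$$

Since $\alpha_{g+1}-\alpha_g\ge1/(2m+1)$, we have $S_1+\dots+S_g\le\kappa S_g$.

*Calendar* $g$ has an independent uniform shift $Z_g\in[0,2^LS_g)$. Its *ticks* of class $c$ are the times $y=Z_g+2^cS_gn$, for odd integers $n$. Such a tick has the *slot* $[y,y+2^c/\sigma)$. A tick is *cancelled* if it lies in a slot of a larger class, and otherwise it *survives*. A slot contains no other tick of its own or a larger class. Hence the slots of surviving ticks are disjoint.

Let $B_g$ be the union of all slots of calendar $g$. For $g<\ell$, a time $t$ is *good for $g$* if $|B_g\cap[t,t+x]|\le x/4$ for every $x>0$. Every time is good for $\ell$. The good times form a closed periodic set with finitely many intervals per period. Let $S(t)=S_g$, where $g$ is the first calendar for which $t$ is good. Note that $S(t)\ge1/\sigma\ge1$.

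▶ **Lemma 3.** *(a) If $t$ is good for $g$, then $(t,t+x)$ contains at least $x/(2^{c+2}S_g)-2$ surviving class-$c$ ticks of calendar $g$.*

*(b) For every fixed $t$, we have $\mathbb E\,S(t)^{2m}\le\kappa\,(2L/\sigma)^{2m}\,2^{2m\beta}$.*

**Proof.** (a) The interval contains at least $x/(2^{c+1}S_g)-1$ ticks of class $c$. For $g=\ell$ none is cancelled, because $\alpha_\ell\ge\log P$ implies that every slot has length at most $S_\ell$.

Let $g<\ell$. Slots of larger classes begin at multiples of $2^{c+1}S_g$ from $Z_g$. So a cancelled tick $y$ satisfies $[y-2^cS_g,y]\subseteq B_g$. These intervals are disjoint, and all but at most one lie in $[t,t+x]$. Thus at most $x/(2^{c+2}S_g)+1$ ticks are cancelled.

(b) The set $B_g$ has density at most $L/(2\sigma S_g)=2^{-\alpha_g}/4$. We use the rising sun lemma [17, Chapter 3]. It states that, for continuous $f$, the set $\{t: f(t')>f(t)\text{ for some }t'>t\}$ is open, and that $f(y)\ge f(x)$ for each bounded component $(x,y)$.

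Apply it to $f(t)=\int_0^t(\mathbf 1_{B_g}-\frac14)$. The times that are not good form bounded intervals, and $B_g$ fills at least a quarter of each. Hence a fixed time fails to be good for $g$ with probability at most $2^{-\alpha_g}$. By independence,

$$\Pr[S(t)=S_g]\le2^{-(\alpha_1+\dots+\alpha_{g-1})}=2^{-(2m+1)(\alpha_g-\beta)}.$$

Therefore $\mathbb E\,S(t)^{2m}\le(2L/\sigma)^{2m}\sum_g2^{(2m+1)\beta-\alpha_g}$. The claim follows from $\sum_g2^{-\alpha_g}\le\kappa2^{-\beta}$. ◀

### 3.2 Algorithm

The algorithm $\mathcal A$ treats processing times as if they were $\pi_{ij}$. If a job has really been completed, its remaining executions are replaced by idle time.

There are *stations* $0,1,\dots,m$. A job enters station $0$ at its release and can only move upwards. Station $0$ executes nothing. Each station $h\ge1$ has, for each machine $i$:

- one *main copy* of speed $256$;
- $\ell$ *helpers* of speed $\sigma$, one for each calendar;
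- one queue $(i,c)$ for each class $c$.

All stations use the same calendars. The weight and the *priority* of job $j$ at station $h$ are

$$w^h_j=w_j\,S(r_j)^{m-h},\qquad u_j(t)=w^h_j\,b_j(t),\qquad\text{where } b_j(t)=\min_{r_j\le t'\le t}S(t').$$

Priorities do not increase while a job stays at a station, and $u_j(t)\le w_j^{h-1}$. Whenever $b_j$ first takes a value $S_g$, the current time is good for $g$.

Let $U_q(t)$ be the total priority in queue $q$. Let $W_h(t)$ be the total $w^h$-weight of the uncompleted jobs at station $h$. Let $V_h(t)$ be the total $w^h$-weight of the uncompleted jobs at stations $0,\dots,h$. The cost of $\mathcal A$ is at most $\int_0^\infty V_m$.

*Flushing policy.* Let $\eta=1/(9000\kappa)$. Station $h\ge1$ has a *credit*, initially zero, which changes at rate $\eta W_h-V_{h-1}$. The station *flushes* when its credit is zero and this rate is negative. If several stations qualify, only the highest flushes. At a flush of station $h$:

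- all uncompleted jobs of the lower stations are interrupted and moved to station $h$;
- the credits of the lower stations are reset to zero;
- the current attempts of the main copies of stations $1,\dots,h$ are *aborted*.

Credits therefore remain non-negative.

*Dispatching policy.* The moved jobs are inserted one at a time. For a job $j$ and a machine $i$ with $p_{ij}<\infty$, let $Q$ be the current content of the corresponding queue, and put

$$\lambda_{ij}=\pi_{ij}\sum_{j'\in Q\cup\{j\}}\min\{u_j,u_{j'}\}.$$

Job $j$ joins the queue of a machine that minimizes $\lambda_{ij}$.

*Helper policy.* At each surviving class-$c$ tick of its calendar, a helper of machine $i$ removes the job of highest priority from queue $(i,c)$, if there is one. It executes this job during the slot.

*Main policy.* A queue $(i,c)$ is *eligible* if at least $2^c/256$ time has passed since the last flush of its station. When the main copy of $i$ is free, it selects the non-empty eligible queue of $i$ with the largest $U_q$, if there is one. It then makes an *attempt*, of duration $2^c/256$, on the job of highest priority there. The job stays in the queue until it is completed. If a helper takes the job meanwhile, the main copy idles for the rest of the attempt; this does not count as an abortion.

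Simultaneous events are processed one at a time, in the following order: completions, priority changes, releases, ticks, flushes, new attempts. A value at time $t$ is the value after all events at $t$.

Every flush moves a job upwards, so there are finitely many flushes. Helper $\ell$ eventually empties every queue, so the total credit earned is finite and no job stays at station $0$ forever. Hence all jobs are completed.

### 3.3 Analysis

Fix an optimal schedule. Suppose that it starts $j$ at time $s_j^*$, with processing time $p_j^*$, rounded processing time $\pi_j^*<2p_j^*$ and flow-time $F_j^*$. Let $I_j=[s_j^*,s_j^*+p_j^*/2]$ be the first half of this run, and let $\bar S_j$ be the average of $S$ over $I_j$. Put

$$\Gamma_j=S(r_j)+\sum_{j':\,r_j\in I_{j'}}\bar S_{j'}.$$

The sum has at most $m$ terms, one for each machine.

The flushes of the stations above $h$ divide time into *$h$-periods*. The only $m$-period is $[0,\infty)$. At the beginning of an $h$-period, stations $0,\dots,h$ are empty. We prove the following statement by induction, for every outcome of the calendars, with constants $C_h$ that depend only on $m$.

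> **(H$_h$)** Let $[t_0,T)$ be an $h$-period, and let $J$ be the set of jobs released in $(t_0,T)$. If the optimal schedule never executes more than $h$ jobs of $J$ simultaneously before $T$, then
> $$\int_{t_0}^TV_h\le C_hY,\qquad\text{where } Y=\sum_{j\in J}w_j^h\,\Gamma_j^{2h}F_j^*.$$

Fix $h\ge1$ and such a period. From now on, queues and flushes are those of station $h$, and integrals without limits are over the period. We regard all queues as emptied at time $T$ and empty afterwards.

Let $J_h\subseteq J$ be the set of jobs that enter station $h$, and let $a_j$ be the time at which $j$ enters. Since the credit is non-negative,

$$\Delta:=\sum_{j\in J_h}w_j^{h-1}(a_j-r_j)\le\int V_{h-1}\le\eta\int W_h.\tag{1}$$

Let $\lambda_j=\min_i\lambda_{ij}$ and $\Lambda=\sum_{j\in J_h}\lambda_j$. For a queue $q$ and $\theta>0$, let $N_{q,\theta}(t)$ count the jobs of $q$ with priority at least $\theta$. This count changes by unit *steps*. It goes up at insertions, and down at removals and priority changes. A step between $v-1$ and $v$ has *height* $v$.

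The count starts and ends at zero. So its up-steps and its down-steps have the same total height $H_{q,\theta}$. Evaluating this total on the up-steps gives

$$\Lambda=\sum_{q=(i,c)}2^c\int_0^\infty H_{q,\theta}\,d\theta.\tag{2}$$

The first lemma uses the helpers to bound the cost of the station by $\Lambda$.

▶ **Lemma 4.** $\int W_h\le34\kappa\Lambda$.

**Proof.** Consider $j\in J_h$, in a queue of class $c$, and write $\pi=2^c$. Divide its stay in the queue into maximal intervals on which $b_j$ is constant. Take such an interval $[x,y)$, with value $S_g$, and let $x_0$ be the time at which $b_j$ first took this value. Then $x_0$ is good for $g$. Moreover $x_0=x$, except possibly for the first interval, where $x-x_0\le a_j-r_j$.

Let $n$ be the number of surviving class-$c$ ticks of calendar $g$ in $(x,y)$. The interval $(x_0,x]$ contains at most $(x-x_0)/(2\pi S_g)+1$ ticks of class $c$. So Lemma 3(a) gives

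$$y-x\le4\pi S_g(n+3)+(x-x_0).$$

We multiply by $w_j^h$ and sum over the intervals. The values $S_g$ sum to at most $\kappa b_j(a_j)$, and $\pi u_j(a_j)\le\lambda_j$. Thus the weighted time of $j$ in its queue is at most

$$4\pi\sum_{t}u_j(t)+12\kappa\lambda_j+w_j^h(a_j-r_j),$$

where $t$ ranges over surviving class-$c$ ticks during its stay. Its weighted time on a helper is at most $w_j^h\pi/\sigma\le\lambda_j$.

At each tick, the helper removes the job of highest priority. The resulting down-steps contribute to (2) exactly $\pi$ times the total priority of the queue before the removal. Hence the terms $\pi u_j(t)$ sum, over all jobs and ticks, to at most $\Lambda$. We obtain $\int W_h\le(5+12\kappa)\Lambda+\Delta$. The lemma follows from (1) and $\eta\le1/2$. ◀

Next we compare $\Lambda$ with the optimal schedule. For $j\in J_h$, let $q^*(j)$ be the queue corresponding to its optimal machine. Choose $t_j\in I_j$ minimizing $U_{q^*(j)}$, and let $\omega_j$ be the minimum.

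▶ **Lemma 5.** $\Lambda\le2\sum_{j\in J_h}\pi_j^*\omega_j+198Y+66\Delta$.

**Proof.** Let $n_{j,\theta}$ be the value of $N_{q^*(j),\theta}$ just before $j$ is dispatched. The dispatching policy gives

$$\lambda_j\le\pi_j^*\int_0^{u_j(a_j)}(n_{j,\theta}+1)\,d\theta.\tag{3}$$

Fix $\theta$ and a queue $q$ of class $c$, and write $\pi=2^c$. Consider the jobs with $q^*(j)=q$ and $u_j(a_j)\ge\theta$. Their times $t_j$ lie in the first halves of disjoint runs, so they are more than $\pi/4$ apart. Put $\delta_j=|t_j-a_j|/\pi+1$.

We count the pairs $(j,v)$, with $v$ an integer, such that $N_{q,\theta}(t_j)<v\le n_{j,\theta}$. At most $32\sum_j\delta_j$ pairs have $v\le32\delta_j$.

For any other pair, a step of height $v$ occurs between $a_j$ and $t_j$, and hence within distance $\pi(v/32-1)$ of $t_j$. Charge the pair to this step. By the spacing of the times $t_j$, a step of height $v$ is charged at most $8(v/32-1)+1\le v/4$ times. The steps in both directions have total height $2H_{q,\theta}$. Therefore

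$$\sum_j(n_{j,\theta}+1)\le\sum_jN_{q,\theta}(t_j)+\tfrac12H_{q,\theta}+33\sum_j\delta_j.$$

We multiply by $\pi$, integrate over $\theta$ and sum over $q$. By (2) and (3),

$$\Lambda\le\sum_j\pi_j^*\omega_j+\tfrac12\Lambda+33\sum_jw_j^{h-1}\big(|t_j-a_j|+\pi_j^*\big).$$

Finally, $|t_j-a_j|+\pi_j^*\le3F_j^*+(a_j-r_j)$ and $w_j^{h-1}\le w_j^h\Gamma_j$. ◀

The next lemma shows that each run of the optimal schedule is either matched by a main copy or paid for by the jobs released during it.

▶ **Lemma 6.** *If (H$_{h-1}$) holds, then $\sum_{j\in J_h}\pi_j^*\omega_j\le\Lambda/4+16C_{h-1}Y/\eta$.*

**Proof.** We may ignore jobs with $\omega_j=0$, so $I_j$ lies inside the period. Call $j$ *blocked* if $(s_j^*,s_j^*+p_j^*/2]$ contains two flushes that are at least $p_j^*/4$ apart.

**Case 1: unblocked jobs.** Suppose that the main copy of machine $i$ starts an attempt on queue $q$ at time $x$, and that this attempt is not aborted. Set $G_i(t)=U_q(x)$ during the attempt. Set $G_i(t)=0$ outside all such attempts.

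The attempted job leaves $q$ by the end of the attempt. So, for every $\theta$ up to its priority at $x$, the count $N_{q,\theta}$ has a down-step during the attempt. The first such step has height at least $N_{q,\theta}(x)$. As this job had the highest priority, these steps contribute at least $2^cU_q(x)$ to (2), where $c$ is the class of $q$. The attempts of a copy are disjoint, and this one lasts $2^c/256$. Thus

$$256\sum_i\int G_i\le\Lambda.\tag{4}$$

If $j$ is unblocked, then $I_j$ contains an open interval of length $p_j^*/8$ without flushes. Let $I_j'$ be its second half, so $|I'_j|>\pi_j^*/32$. For $t\in I_j'$, let $e$ be the last flush before $t$, which exists because $\omega_j>0$. Put $x=t-e>\pi_j^*/32$. Writing $q=q^*(j)$ and $i$ for its machine, we claim that

$$U_q(t)\le G_i(e+x/2).\tag{5}$$

Queue $q$ is eligible from time $e+x/4$ on, and $U_q$ does not increase on $[e,t]$. Since $U_q(t)>0$, an attempt is in progress at time $e+x/2$. Say that it started at $e+x'$. By eligibility, its duration is at most $x'$. Hence $x'>x/4$, and it ends by time $e+2x'\le t$ without being aborted. Queue $q$ was eligible when this attempt was selected, which proves (5).

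For a fixed machine, the intervals $I_j'$ are disjoint. The map $t\mapsto(e+t)/2$, with $e$ the last flush before $t$, is injective and has slope $1/2$. By (4) and (5),

$$\sum_{j\text{ unblocked}}\pi_j^*\omega_j\le32\sum_{j\text{ unblocked}}\int_{I_j'}U_{q^*(j)}\le64\sum_i\int G_i\le\Lambda/4.$$

**Case 2: blocked jobs.** Let $e<e'$ be two flushes witnessing that $j$ is blocked. The credit is zero at both, so $\int_e^{e'}V_{h-1}=\eta\int_e^{e'}W_h$. On this interval, $\omega_j\le U_{q^*(j)}(t)\le S(t)W_h(t)$. By the Cauchy–Schwarz inequality,

$$\int_e^{e'}\frac{dt}{S(t)}\ge\frac{(p_j^*/4)^2}{\int_{I_j}S}\ge\frac{\pi_j^*}{16\bar S_j}.$$

It follows that $\pi_j^*\omega_j\le(16\bar S_j/\eta)\int_e^{e'}V_{h-1}$.

The interval $[e,e')$ is a union of $(h-1)$-periods. The jobs released in them belong to $J\setminus\{j\}$, and the optimal schedule executes $j$ throughout $[e,e']$. So it executes at most $h-1$ of these jobs simultaneously before $e'$. Applying (H$_{h-1}$) to each of these periods gives

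$$\pi_j^*\omega_j\le\frac{16C_{h-1}}{\eta}\,\bar S_j\sum_{j'\in J:\ r_{j'}\in I_j}w_{j'}^{h-1}\,\Gamma_{j'}^{2h-2}F_{j'}^*.$$

We now sum over the blocked jobs. For each $j'$, the factors $\bar S_j$ sum to at most $\Gamma_{j'}$, and $w_{j'}^{h-1}\le w_{j'}^h\Gamma_{j'}$. The total is at most $16C_{h-1}Y/\eta$. ◀

▶ **Lemma 7.** *(H$_h$) holds for $h=0,\dots,m$.*

**Proof.** For $h=0$, the optimal schedule starts no job of $J$ before $T$. So each of them spends at most $F_j^*$ time at station $0$, and we can take $C_0=1$.

For $h\ge1$, Lemma 4 and (1) give $66\Delta\le66\cdot34\kappa\eta\Lambda\le\Lambda/4$. Lemmas 5 and 6 then yield $\Lambda\le(128C_{h-1}/\eta+792)Y$. Since $V_h\le W_h+V_{h-1}$, we have $\int V_h\le2\int W_h\le68\kappa\Lambda$. ◀

▶ **Theorem 8.** *Let $\ell\ge1$, $\sigma\in(0,1]$ and $\gamma=1+1/(2m+1)$. On $m$ unrelated machines, the randomized algorithm $\mathcal A$, which uses restarts and knows $P$, completes all jobs with an $(m(\ell+1),\,m(256+\ell\sigma))$-augmentation. Its competitive ratio is*

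$$O_m\Big((\log P/\sigma)^{2m}\,P^{\,2m\gamma^{1-\ell}}\Big).$$

*In particular, $O(m^2\log\log P)$ copies of total speed $257m$ give the ratio $O_m((\log P\log\log P)^{2m})$.*

**Proof.** The assumption of (H$_m$) always holds, and $w_j^m=w_j$. So the cost is at most $C_m\sum_jw_jF_j^*\Gamma_j^{2m}$.

The optimal schedule does not depend on the calendars. Hence $\Gamma_j$ is a sum of at most $m+1$ averages of $S$ over fixed sets of times. By convexity, $\mathbb E\,\Gamma_j^{2m}\le(m+1)^{2m}\sup_t\mathbb E\,S(t)^{2m}$. Lemma 3(b) gives the ratio. For the last statement, take $\ell=1+\lceil\log_\gamma\log P\rceil$ and $\sigma=1/\ell$. ◀

There is also a deterministic variant. Use one calendar with $S_1=L$, and give each class its own helper of speed $1/L$. No tick needs to be cancelled, so we can declare every time good. The same analysis gives the ratio $O_m(\log^{2m}P)$, with $m(L+1)$ copies of total speed $257m$.

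## 4 Lower Bounds on a Single Machine

In this section $m=1$ and restarts are allowed. Let $A=8s$ and $q=16s$. The *work* of a run is its duration multiplied by its speed.

Both lower bounds use the following *round*, which has an integer parameter $B\ge2A$ and occupies $[0,2B^A]$. At time $0$, for each *level* $a=1,\dots,A$, we release $q^a$ jobs of size $q^{-a}$ and weight $(B/q)^a$. One level $a^*$ is secret. Put $T=B^{A+1-a^*}$ and $z=q^{-a^*-1}$. Cut $[1,1+T]$ into pieces of length $z$, and call the even-numbered pieces *cells*. There are at most $B^Aq^{A+1}$ cells.

The adversary can leave all cells idle. It executes level $a^*$ in $[0,1]$, the higher levels in the odd-numbered pieces by time $1+2A$, and the lower levels from time $1+T$ on. Its cost is at most

$$2B^A(1+2A)+2B^{a^*-1}(1+T+A)\le10AB^A.\tag{6}$$

On the other hand, if a quarter of the jobs of level $a^*$ are uncompleted at time $1+T$, then the algorithm pays at least $B^{A+1}/4$. In this case we call the round *expensive*.

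▶ **Theorem 9.** *On one machine, every randomized algorithm with restarts and a $(k,s)$-augmentation has ratio*

$$\Omega\big((\log P)^{1/(68s)}/s\big)\qquad\text{and}\qquad\Omega\big(P^{(66s)^{-k-1}}/(sk)\big).$$

**Proof.** Suppose the ratio is $\rho$, and choose the secret of each round uniformly. A round is *lucky* if level $a^*$ receives more than $1/4$ work during $[0,1]$. Fewer than $4s=A/2$ levels can receive this much. Nothing released up to time $1$ will depend on $a^*$, so a round is lucky with probability at most $1/2$, given the past.

The *cover* of a cell is the total speed of the copies that execute a job of its round throughout the cell. Suppose a round is neither lucky nor expensive. Then the final runs of the jobs of level $a^*$ perform at least $1/2$ work in $[1,1+T]$. There are at most $q^{a^*}$ such runs, and a subinterval of length $y$ contains at least $y/(2z)-2$ cells. So the covers of the cells sum to at least

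$$1/(4z)-2sq^{a^*}\ge1.\tag{7}$$

**The instance.** A *gadget* with integer parameter $R\ge A$ and *scale* $\mu$ consists of $R$ consecutive independent rounds with $B=40AR^2$. We normalize its weights so that the bound (6) equals $\mu/R$ in each round. The adversary thus pays at most $\mu$, whereas an expensive round costs at least $R\mu$.

Since $B\le R^5$ and $q\le R^2$, a gadget has at most $R^{64s}$ cells. Each of its cells and jobs has length at least an $R^{-64s}$ fraction of the gadget.

Given $R_1,\dots,R_D$, start with a gadget of *depth* $1$, with parameter $R_1$ and scale $1$. For $d<D$, fill every cell of a gadget of depth $d$ and scale $\mu$ with an independent gadget of depth $d+1$. This new gadget has parameter $R_{d+1}$ and scale $\mu/(R_dn)$, where $n$ is the number of cells in the round containing it. The scales at each depth sum to $1$, so $\mathrm{OPT}\le D$. The size ratio is at most $\prod_dR_d^{64s}$. Suppose for now that this is at most $P$.

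Follow a random path from the first gadget, choosing at each depth a uniform round and then a uniform cell of that round. Given the instance, a gadget is visited with probability equal to its scale. Each cell of a visited gadget is chosen with probability at least $R_d^{-64s}$.

Let $X_d$ be the cover of the cell chosen at depth $d$. These cells are nested, so

$$\sum_dX_d\le s,\qquad\text{and at most $k$ of the $X_d$ are positive.}\tag{8}$$

Let $\varphi_d$ be the probability that the visited gadget of depth $d$ has an expensive round. Competitiveness implies $\sum_dR_d\varphi_d\le\rho D$. Except with probability $\varphi_d+2^{-R_d}$, this gadget has a round that satisfies (7).

**First bound.** Take $R_d=R=A\lceil\rho\rceil$ for all $d$, and $D=2sR^{64s}+1$. Then

$$\sum_d\mathbb EX_d\ge R^{-64s}\sum_d(1-\varphi_d-2^{-R})\ge R^{-64s}D/2>s,$$

contradicting (8). Hence $\log P<64sD\log R\le R^{68s}$.

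**Second bound.** Take $D=k+1$, $R_1=A\lceil\rho\rceil D$ and $R_{d+1}=2R_d^{64s+1}$. Put $f_d=R_1/R_d$. Both $\varphi_d$ and $2^{-R_d}$ are at most $f_d/4$.

Let $E_d$ be the event that $X_1,\dots,X_{d-1}$ are all positive. It does not depend on the cell chosen at depth $d$. Therefore

$$\Pr[E_{d+1}]\ge R_d^{-64s}\big(\Pr[E_d]-f_d/2\big).$$

By induction, $\Pr[E_d]\ge f_d>0$ for all $d\le D+1$. This again contradicts (8). Since $R_{d+1}\le R_d^{66s}$, we conclude that $P<\prod_dR_d^{64s}\le R_1^{(66s)^{k+1}}$. ◀

▶ **Corollary 10.** *Fix $m$ and $s\ge257m$. For all sufficiently large $k$ and $P$, the best ratio of a randomized algorithm with restarts and a $(k,s)$-augmentation on $m$ unrelated machines is $(\log P)^{\Theta(1)}P^{2^{-\Theta(k)}}$. The hidden constants depend on $m$ and $s$.*

**Proof.** For the upper bound, apply Theorem 8 with $\ell=\min\{\lfloor k/m\rfloor-1,\ 1+\lceil\log_\gamma\log P\rceil\}$ and $\sigma=1/\ell$.

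For the lower bound, if $k\le\log\log P$, take the geometric mean of the two bounds of Theorem 9. The power of $\log P$ absorbs the factor $1/k$. Otherwise $P^{2^{-k}}\le2$, and the first bound suffices. ◀

The doubly exponential dependence on $k$ requires randomization.

▶ **Theorem 11.** *There is an absolute constant $C$ such that, on one machine, every deterministic algorithm with restarts and a $(k,s)$-augmentation has ratio $\Omega(P^{1/(Csk)}/(sk))$.*

**Proof.** Fix an integer $R$ and put $\zeta=k/(k+1)$. For $d=k,k-1,\dots,0$, we construct an adaptive strategy that is played in a given interval with a given scale $\mu$. It has two properties:

- the adversary completes its jobs inside the interval at cost at most $\mu$;
- if $d$ copies execute other jobs throughout the interval, then the algorithm pays at least $\zeta^{k-d}R\mu$ for its jobs.

For $d=k$, release at the beginning one job whose size is a $1/R$ fraction of the interval, with weight $\mu$ divided by this size.

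For $d<k$, play a round with $B=80A(k+1)R$, normalized so that (6) equals $\mu/(2(k+1))$. If it is expensive, it costs at least $R\mu$. At time $1$, choose as $a^*$ a level that has received at most $1/4$ work.

A run of a job of this level becomes *mature* once it has performed, after time $1$, a quarter of the job's size. At most $N=4sB^Aq^A$ runs become mature by time $1+T$. Divide each cell into $n=2(k+1)N$ equal subcells. In each subcell that begins during a mature run, play the strategy for $d+1$ with scale $\zeta\mu/n$. The play is a *success* if some run that is mature at the beginning lasts through the subcell. Stop after $n$ successes.

Every other play sees the end of a mature run, so there are at most $N$ of them. The adversary therefore pays at most $\mu/(2(k+1))+(n+N)\zeta\mu/n\le\mu$.

If there are $n$ successes, the algorithm pays at least $\zeta\mu\cdot\zeta^{k-d-1}R$, as required. Otherwise, no run stays mature through a whole cell. At least half of the jobs of level $a^*$ had received at most half their size by time $1$. If one of them were completed by time $1+T$, its final run would be mature for at least $q^{-a^*}/(4s)=4z$ time, and so through a whole cell. Hence none of them is completed, and the round is expensive.

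For $d=0$, the ratio is at least $\zeta^kR>R/3$. The size ratio is at most $(2skR)^{O(sk)}$, which gives the claim. ◀

## 5 Arbitrarily Many Unrelated Machines

The total speed in Theorem 8 grows with $m$. We show that some growth is unavoidable.

▶ **Theorem 12.** *For every $s$ there is $c>0$ with the following property. For all sufficiently large $P$ there is a number $m$ of unrelated machines on which every randomized algorithm with restarts and total speed $s$ per machine has ratio at least $P^c$. This holds for any number of copies, and even if each job has the same processing time on all machines where it is finite.*

**Proof.** Let $n=3s$ and let $R$ be a positive integer. We first describe a random scenario for one machine.

**Blocks.** A *block* has a time interval, a *height* and a *worth* $V$. A block of height $0$ is empty. A block of height $d\ge1$ is divided into $2R$ equal *windows*, and each window into $n$ equal *bursts*. Its windows and bursts all have *value* $v=V/(2Rn)$.

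The first half of each burst holds a block of height $d-1$ and worth $v/(4n)$. Each burst also has an independent *coin*, uniform in $\{1,\dots,4n\}$ and revealed at its midpoint. If the coin is $1$, then the burst is *short* and its second half is empty. Otherwise the second half holds a block of height $d-1$ and worth $v$. The expected total worth of the blocks placed directly in a burst is thus $v$.

A window is *selected* if it is among the first $R$ of its block, all its bursts are short, and it does not lie in a selected window of a higher block. Selected windows are disjoint.

Let $o_d$ be the expected total value of the selected windows for a block of height $d$ and worth $1$. Selecting a window gains $v$ and gives up blocks of total worth $v/4$. Hence $o_0=0$ and

$$o_d=o_{d-1}+\frac{(4n)^{-n}}{2n}\Big(1-\frac{o_{d-1}}4\Big).$$

So $o_D\ge2$ for some $D\le2(4n)^{n+1}$ that does not depend on $R$. The scenario is one block of height $D$ and worth $1$.

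**The instance.** Give a coin to every potential burst of the scenario. Create one machine for each joint outcome of the coins, and match outcomes to machines by a uniformly random bijection. At any time, group the machines according to their coins revealed so far.

When a window of value $v$ and length $p$ begins for a group, release one job for each machine of the group on which this window is selected. The job has value $v$ and weight $v/p$. Its processing time is $p$ on all machines of the group, and infinite elsewhere.

The adversary executes each job at its release, on its own machine. So $\mathrm{OPT}$ equals the total value $mo_D\ge2m$.

A group contains each continuation of its coins exactly once. Thus the input up to time $t$ is determined by the coins revealed up to $t$ on all machines, which we call the *history*. Given the history, the unrevealed coins of a fixed machine are independent and uniform.

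**Earnings of one copy.** Fix the random bits of the algorithm and a copy of some machine. The copy *earns* the value of a burst in the scenario of this machine if it executes jobs of the burst's own block throughout the burst. Call the endpoints of all potential half-bursts *grid times*. No information arrives between them.

We claim the following for each block of worth $V$ and each grid time $t$ in it. Given the history at $t$, the expected earnings from the bursts of the block and of its descendants that begin at or after $t$ are at most $V$.

We use induction on the height. It suffices to show that each burst of the block, together with its descendants, contributes at most $v$. Let $\tau$ be the first grid time in the burst, not before $t$, at which the copy fails to execute jobs of this block throughout the following grid interval. This is a stopping time.

If there is no such $\tau$, the descendants earn nothing, and the burst earns at most $v$. Otherwise, neither the burst nor the descendant bursts beginning in $[t,\tau)$ earn anything. Condition on the history at $\tau$. If $\tau$ is in the first half, the coin is still unrevealed, and induction bounds the remaining earnings by $v/(4n)+(1-1/(4n))v=v$. If $\tau$ is in the second half, induction bounds them by $v$. This proves the claim. In particular, each copy earns at most $1$ in expectation.

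**The cost.** Call a job *on time* if its flow-time is at most $R$ times its processing time. Its final run then lies inside its block, because it was released in one of the first $R$ windows. On a copy of speed $\sigma\le s$, this run contains at least $n/\sigma-2\ge s/\sigma$ bursts of the block, each with the same value as the job.

So this copy completes on time an expected value of at most $\sigma/s$. Over all copies of all machines, this is at most $m\le\mathrm{OPT}/2$. Every other job costs at least $R$ times its value, so the ratio is at least $R/2$. The size ratio is at most $(4nR)^D$, and we take $R=\lfloor P^{1/D}/(4n)\rfloor$. ◀

## 6 Conclusion

We have determined how far restarts, together with a constant amount of additional capacity, can replace rejection for weighted flow-time. On a fixed number of unrelated machines they give a polylogarithmic ratio, and $\Theta(\log\log P)$ copies are needed and sufficient for this. On arbitrarily many unrelated machines the ratio stays polynomial.

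Several questions remain open. We do not know whether a total speed independent of $m$ gives a polylogarithmic ratio on *identical* machines, since Theorem 12 relies on restricting the machines of each job. We have not optimized the speed, and we do not know whether total speed $1+\epsilon$ suffices for one machine. Finally, it would be interesting to know whether the exponent of $\log P$ must grow with $m$.
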